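\documentclass[envcountsect,envcountsame,11pt]{llncs}

\usepackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTI}{\mathrm{OPT}_{\mathrm{item}}}
\newcommand{\Rev}{\mathcal{R}}

\begin{document}
\title{The Price of Equal Budgets: Envy-Free Pricing in Matching Markets with Budgets below Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A seller has $m$ indivisible items and faces $n$ buyers. Buyer $i$ has a budget $b_i$ and a single value $v_i$ for each item that she likes. We consider markets with $b_i<v_i$ for all $i$, and ask how the difficulty of maximizing pairwise envy-free revenue depends on the largest number $t$ of buyers who have the same budget. We prove that, unless $P=NP$, the best ratio achievable in polynomial time is $\Theta(t)$. An ascending price algorithm that posts item prices has ratio $\frac32t+1+\ln2$, and for each fixed $t\ge160$ it is NP-hard to achieve ratio $t/160$, even with bundle prices. For every $t\ge2$, the number $\frac32t+1+\ln2$ is exactly the worst-case ratio between the revenues of bundle prices and item prices in these markets. When $t$ is unrestricted, the problem is NP-hard to approximate within $(n+m)^{1-\epsilon}$ for every $\epsilon>0$, even if all budgets are $1$ or $2$ and all values are $3$. This strengthens the known $\min\{n,m\}^{1/2-\epsilon}$ hardness for matching markets. It also shows that, unless $P=NP$, no polynomial-time algorithm attains the factor $4$ stated for the case $b_i<v_i$ by Colini-Baldeschi, Leonardi and Zhang.
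\end{abstract}

\section{Introduction}

This paper is about a seller who wants to maximize revenue in a matching market without making any buyer envious. There are $m$ items and $n$ buyers. Buyer $i$ likes the items of a set $S_i$, gains $v_i$ from each of them, and cannot pay more than $b_i$ in total. The seller knows these data and chooses a bundle and a payment for every buyer.

Two fairness requirements are common. Under \emph{bundle pricing}, also called pairwise envy-freeness, no buyer may prefer what another buyer receives at the price that this other buyer pays. Under \emph{item pricing}, every item carries a price and every buyer must receive a best affordable bundle. The first requirement is weaker and allows more revenue, so its optimum is the natural benchmark.

For identical items this benchmark can be approximated within a factor of $2$~\cite{FFLS12}. For matching markets, Colini-Baldeschi et al.~\cite{CLSZ14} proved hardness of approximation within $\min\{n,m\}^{1/2-\epsilon}$. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ16} then separated the buyers with $b_i\ge v_i$ from those with $b_i<v_i$. They stated a $4$-approximation for markets that contain only one of the two kinds, and attributed the hardness to markets that contain both.

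We examine the second kind. If $b_i<v_i$, a buyer who can just afford an item still strictly wants it. Buyers with the same budget are therefore priced out together, and the seller cannot choose among those who compete for the same items. The auction of~\cite{CLZ16} treats such buyers in blocks, each of which it serves or discards as a whole. This suggests a question.

\begin{quote}
\emph{How much envy-free revenue can be found efficiently if at most $t$ buyers have the same budget?}
\end{quote}

The parameter $t$, which we call the \emph{tie number}, is $1$ when budgets are drawn independently from continuous distributions. It is large when budgets are round numbers or standard allowances. We show that it determines the worst-case approximability of these markets up to a constant factor.

\subsection{Our results}

Let $\gamma_t=\frac32t+1+\ln2$. For markets in which $b_i<v_i$ for every buyer, we prove the following.

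\begin{itemize}
\item A polynomial-time algorithm computes envy-free item prices that earn at least a $1/\gamma_{\min\{t,m\}}$ fraction of the optimal bundle-price revenue. For distinct budgets the ratio is below $3.2$. Whatever the tie number, the same prices earn at least a $1/(1+\ln2)$ fraction of the optimal item-price revenue (Theorem~\ref{thm:alg}).

\item For every $t\ge2$, item prices cannot guarantee a ratio below $\gamma_t$ against bundle prices, regardless of running time (Theorem~\ref{thm:gap}).

\item With no bound on $t$, the optimal bundle-price revenue is NP-hard to approximate within $(n+m)^{1-\epsilon}$ (Theorem~\ref{thm:poly}). The exponent is optimal, since our algorithm has ratio $O(\min\{n,m\})$.

\item For every fixed $t\ge160$, the optimal bundle-price revenue is NP-hard to approximate within $t/160$, even if all budgets are within one percent of each other (Theorem~\ref{thm:linear}).
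\end{itemize}

The best polynomial-time ratio thus lies between $t/160$ and $\gamma_t$ unless $P=NP$. We do not determine its leading constant. The hypothesis $b_i<v_i$ cannot be dropped from the upper bound: without it, no finite ratio is achievable for $t=2$ unless $P=NP$ (Appendix~\ref{app:mixed}).

Our hardness results conflict with the guarantee stated in~\cite[Section~4]{CLZ16}. Appendix~\ref{app:clz} gives a small market on which the algorithm of that section returns an outcome that is not pairwise envy-free. Our results do not concern the algorithm of~\cite{CLZ16} for $b_i\ge v_i$.

The upper and lower bounds rest on the same phenomenon. With bundle prices, the seller can draw a buyer away from a cheap item by offering her several items that nobody can buy separately. The freed item may complete an allocation to $t$ tied buyers. For the upper bound, a strict form of Hall's condition shows that this effect does not compound across prices: each freed item pays for at most $t$ new buyers. For the lower bound, we make it hard to decide which items to free. The difficulty is that the buyers who enforce the constraints also pay, so a gap linear in $t$ allows only a constant number of them per tied group. We arrange them in tiers of increasing budget, so that violated constraints create more violations in the next tier until the supply runs out.

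\subsection{Related work}

\textit{Envy-free pricing.} The algorithmic study of revenue under envy-free item prices goes back to Guruswami et al.~\cite{GHKKKM05}. Feldman et al.~\cite{FFLS12} compared item and bundle prices for identical items and budgeted buyers, and exhibited a gap of order $m$. Br\^anzei et al.~\cite{BFMZ16} gave an FPTAS for the best item price in that setting. The hardness bound of~\cite{CLSZ14} comes from a study of fixed-price auctions, and is the strongest that we know of for matching markets with single-valued budgeted buyers. The work closest to ours is~\cite{CLZ16}, from which we take the model, the benchmark and the restriction $b_i<v_i$.

\textit{Equal and generic budgets.} It is well known that buyers with equal budgets can prevent a market from clearing; see~\cite{BFMZ16,CDG10}. Budish~\cite{Budish11} used slightly unequal budgets to obtain approximate equilibria. Babaioff, Nisan and Talgam-Cohen~\cite{BNT21} studied exact equilibria under generic budgets, and Manjunath and Tamura~\cite{MT26} recently proved generic existence for unit-demand agents with money. These papers concern existence. We ask instead how revenue and complexity change with the size of the ties. The all-or-nothing behaviour of tied buyers also underlies the envy-free matchings of Aigner-Horev and Segal-Halevi~\cite{AS22}, where agents receive single items and a largest solution can be found in polynomial time.

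\textit{Ascending price auctions.} Raising the prices of overdemanded sets is due to Demange, Gale and Sotomayor~\cite{DGS86}, and freezing tight sets by minimum cuts is familiar from Fisher markets~\cite{DPSV08}. Our first phase is a variant of these procedures. As in~\cite{CLZ16}, it compares the demand at a price with the demand just above it. Our second phase is analysed by harmonic averaging over prices, a standard device in envy-free pricing~\cite{GHKKKM05}.

\textit{Hardness of approximation.} For fixed $t$ we use, as a black box, the gap for independent set that follows from the 2-to-2 Games Theorem~\cite{BKS19,DKKMS18a,DKKMS18b,KMS17,KMS23}. It is stated as Theorem~\ref{thm:kms}.

\section{Preliminaries}\label{sec:prelim}

A market has a set $I$ of $n$ buyers and a set $J$ of $m$ items. Buyer $i$ has a preference set $S_i\subseteq J$, a rational valuation $v_i>0$ and a rational budget $b_i$. She \emph{likes} the items of $S_i$. Her utility for a bundle $X$ at price $p$ is
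\[
u_i(X,p)=\begin{cases}v_i\,|X\cap S_i|-p&\text{if }p\le b_i,\\-\infty&\text{otherwise.}\end{cases}
\]
An \emph{outcome} consists of disjoint bundles $X_i\subseteq J$ and payments $p_i\ge0$ with $u_i(X_i,p_i)\ge0$ for all $i$. Items may remain unsold. The revenue is $\sum_ip_i$. Buyer $i$ is \emph{served} if $X_i\cap S_i\ne\emptyset$; only served buyers pay. An outcome is
\begin{itemize}
\item \emph{pairwise envy-free} if $u_i(X_i,p_i)\ge u_i(X_k,p_k)$ for all $i,k\in I$;
\item \emph{item-price envy-free} if there are prices $\rho_j\ge0$ such that, for all $i$, we have $p_i=\sum_{j\in X_i}\rho_j$ and $u_i(X_i,p_i)\ge u_i(X,\sum_{j\in X}\rho_j)$ for every $X\subseteq J$.
\end{itemize}
The second property implies the first. We write $\OPT$ and $\OPTI$ for the suprema of the revenue over the two classes. To approximate $\OPT$ within $c$ means to output a pairwise envy-free outcome of revenue at least $\OPT/c$.

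\begin{definition}
The \emph{tie number} of a market is $\max_\beta|\{i\in I:b_i=\beta\}|$.
\end{definition}

Except in Appendix~\ref{app:mixed}, \emph{we assume that $b_i<v_i$ for all $i$}. We also assume that $b_i>0$, that $S_i\neq\emptyset$, and that every item is liked by someone. These last conditions are harmless: deleting the other buyers and items lowers neither optimum, and envy-free positive item prices extend to the original market.

\begin{lemma}\label{lem:lex}
Of two affordable bundles, a buyer strictly prefers the one with more liked items. If the numbers are equal, she prefers the cheaper one.
\end{lemma}
\begin{proof}
For buyer $i$ the two prices differ by at most $b_i$, which is less than the value $v_i$ of one item.\qed
\end{proof}

\subsection{Demands}

For $p>0$ let
\[
D_i(p)=\lfloor b_i/p\rfloor,\qquad D_i^+(p)=\lceil b_i/p\rceil-1 .
\]
These are the numbers of items that $i$ can afford at unit price $p$ and at a unit price just above $p$. We do not truncate them at $|S_i|$. For a set $A$ of buyers, $D(A,p)$ and $D^+(A,p)$ denote the corresponding sums. For $T\subseteq J$, let $\Gamma(T)$ be the set of buyers who like some item of $T$.

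\subsection{Reserves and groups}

Our lower bounds use two arrangements of tied buyers. To put a \emph{reserve} $r$ on an item, we add two buyers of budget $r$ who like only that item. A \emph{group} of size $t$ consists of $t$ buyers with a common budget who like the same $t$ items. One of these items is the group's \emph{token}. The other $t-1$ are liked by nobody outside the group.

\begin{lemma}\label{lem:gadgets}
In a pairwise envy-free outcome the following hold.
\begin{enumerate}[(a)]
\item A sold bundle that contains an item with reserve $r$ costs more than $r$. The two buyers who form the reserve pay nothing.
\item If one member of a group is served, then all are, and a member holds the token.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) One of the two buyers does not hold the item. She is unserved, so she must be unable to afford the bundle. The other buyer has the same budget and cannot own the bundle either.

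(b) Every member can afford the bundle of the served member, so every member is served. Together they need all $t$ items.\qed
\end{proof}

\begin{example}\label{ex:basic}
Take a group of size $t\ge2$ with budget $1$ and token $u$. Add two items $h,d$, each with reserve $5/4$, and a buyer of budget $3/2$ who likes $u,h,d$. We call her a \emph{guard}. All valuations are $2$. If the group is not served, the revenue is at most $3/2$. If it is served, then $u$ is sold for at most $1$. The guard cannot get $h$ or $d$ so cheaply, so by Lemma~\ref{lem:lex} she must get both. Selling her $\{h,d\}$ for $3/2$, and one item to each group member for $1$, is pairwise envy-free and earns $t+3/2$.
\end{example}

\section{An ascending price algorithm with ratio linear in $t$}\label{sec:alg}

Algorithm~\ref{alg:main} has two phases. The first raises a common price and assigns a \emph{level} $\ell_j$ to each item $j$ and a level $q_i$ to each buyer $i$. The second multiplies all levels by one factor $\lambda\in(1,2]$ and sells at the resulting prices. The algorithm does not use $t$.

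\begin{algorithm}
\caption{Ascending levels with a common markup}\label{alg:main}
\begin{algorithmic}[1]
\State $I'\gets I$, \ $J'\gets J$, \ $P\gets\{b_i/k: i\in I,\ k=1,\dots,m+1\}$
\For{$p\in P$ in increasing order}
\State let $T^*$ be a largest minimizer of $f(T)=D^+(\Gamma(T)\cap I',p)-|T|$ over all $T\subseteq J'$
\State set $\ell_j\gets p$ for $j\in T^*$, and $q_i\gets p$ for $i\in\Gamma(T^*)\cap I'$
\State $J'\gets J'\setminus T^*$, \ $I'\gets I'\setminus\Gamma(T^*)$
\EndFor
\State compute the sets $Y_i$ of Lemma~\ref{lem:levels}(b)
\State choose $\lambda\in(1,2]$ to maximize $\Rev(\lambda)=\sum_i\lambda q_iD_i(\lambda q_i)$
\State price each item $j$ at $\lambda\ell_j$, and sell $D_i(\lambda q_i)$ items of $Y_i$ to each buyer $i$
\end{algorithmic}
\end{algorithm}

\subsection{Levels}

The demand just above a level can be met, whereas at the level itself every nonempty set of its items is strictly overdemanded.

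\begin{lemma}\label{lem:levels}
The first phase assigns a level to every item and buyer, and the following hold.
\begin{enumerate}[(a)]
\item $q_i=\min_{j\in S_i}\ell_j$ for every buyer $i$.
\item There are disjoint sets $Y_i\subseteq S_i$ such that $|Y_i|=D_i^+(q_i)$ and all items of $Y_i$ have level $q_i$.
\item Every nonempty set $T$ of items of level $p$ satisfies
\[
\sum_{i\in\Gamma(T):\,q_i=p}D_i(p)\ \ge\ |T|+1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At the last price $p=\max_ib_i$ all $D_i^+(p)$ vanish, so $T^*=J'$. Hence every item gets a level. A buyer gets her level together with the first item that she likes, which proves (a).

For (b), fix an iteration and a set $A\subseteq\Gamma(T^*)\cap I'$. Let $T_A$ consist of the items of $T^*$ liked by some buyer in $A$. Then
\[
f(T^*)\le f(T^*\setminus T_A)\le f(T^*)-D^+(A,p)+|T_A| .
\]
So $|T_A|\ge D^+(A,p)$, and Hall's theorem gives the sets $Y_i$ for this level.

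For (c), we show that at the start of the iteration with price $p$,
\begin{equation}\label{eq:inv}
D(\Gamma(T)\cap I',p)\ge|T|+1\quad\text{for all nonempty }T\subseteq J'.
\end{equation}
This suffices, because if $T\subseteq T^*$ then all buyers in $\Gamma(T)\cap I'$ get level $p$. At the first price every $D_i(p)$ is at least $m+1$, so \eqref{eq:inv} holds. Now consider any iteration and a nonempty $T\subseteq J'\setminus T^*$. Since $T^*$ is a largest minimizer, $f(T^*\cup T)\ge f(T^*)+1$. In terms of the updated set $I'$, this says that $D^+(\Gamma(T)\cap I',p)\ge|T|+1$.

Let $p'$ be the next price and let $k_i=\min\{D_i^+(p),m+1\}$. If $k_i\ge1$, then $b_i/k_i$ is an element of $P$ greater than $p$, so it is at least $p'$. Thus $D_i(p')\ge k_i$ for all $i$. As $|T|+1\le m+1$, inequality \eqref{eq:inv} holds at $p'$.\qed
\end{proof}

\subsection{Selling procedure}

Put $x_i=b_i/q_i$ and $W=\{i\in I:b_i>q_i\}$. Only buyers in $W$ can buy in the second phase. Let $\Rev$ denote the revenue of the algorithm.

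\begin{lemma}\label{lem:ef}
Algorithm~\ref{alg:main} runs in polynomial time, and its outcome is item-price envy-free.
\end{lemma}
\begin{proof}
To find $T^*$, join a source to each item of $J'$ with capacity $1$. Join each item to the buyers of $I'$ who like it with infinite capacity, and each buyer $i$ to a sink with capacity $D_i^+(p)$. The cheapest cut whose source side has item set $T$ has capacity $|J'|+f(T)$. So $T^*$ is given by the minimum cut with the largest source side. The sets $Y_i$ come from one more flow computation.

By Lemma~\ref{lem:levels}(b), $x_i\le m+1$. The points $x_i/k$ with $1\le k\le m$ cut $(1,2]$ into intervals, closed on the right, on which every $\lfloor x_i/\lambda\rfloor$ is constant. Hence $\Rev(\lambda)$ attains its maximum at one of these points or at $2$.

Since $\lambda>1$, we have $D_i(\lambda q_i)\le D_i^+(q_i)=|Y_i|$, so the sale is possible. Every item liked by $i$ costs at least $\lambda q_i$. She therefore receives the largest number of liked items that she can afford, at the least possible cost. By Lemma~\ref{lem:lex} her bundle is optimal.\qed
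\end{proof}

\begin{lemma}\label{lem:markup}
For every $\sigma\ge0$,
\[
\sum_{i\in W}\bigl(b_i+\sigma q_iD_i(q_i)\bigr)\le\bigl(\tfrac32\sigma+1+\ln2\bigr)\Rev .
\]
\end{lemma}
\begin{proof}
Since $\Rev(\lambda)\le\Rev$ on $(1,2]$, the right-hand side is at least
\[
(\sigma+1)\lim_{\lambda\downarrow1}\Rev(\lambda)+\int_1^2\Rev(\lambda)\frac{d\lambda}{\lambda}+\frac\sigma2\,\Rev(2)=\sum_{i\in W}q_i\,\phi(x_i),
\]
where
\[
\phi(x)=(\sigma+1)(\lceil x\rceil-1)+\int_1^2\lfloor x/\lambda\rfloor\,d\lambda+\sigma\lfloor x/2\rfloor .
\]
It remains to check that $\phi(x)\ge x+\sigma\lfloor x\rfloor$ for $x>1$. If $1<x<2$, then $\phi(x)=(\sigma+1)+(x-1)=x+\sigma$. If $x\ge2$, the last two terms of $\phi(x)$ sum to at least $1+\sigma$, so $\phi(x)\ge(\sigma+1)\lceil x\rceil$.\qed
\end{proof}

\subsection{Main result}

The buyers in $W$ pay at most their budgets in any outcome. The next two lemmata bound what can be collected from the others. For a set $T$ of items, $T_p$ denotes the set of its items of level $p$.

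\begin{lemma}\label{lem:bundle}
Suppose that the tie number is at most $t$, and let $\tau=\min\{t,m\}$. In a pairwise envy-free outcome, the buyers outside $W$ pay at most $\tau\sum_{i\in W}q_iD_i(q_i)$ in total.
\end{lemma}
\begin{proof}
For $\theta>0$, let $L=L(\theta)$ be the set of served buyers $i\notin W$ with $b_i\ge\theta$, and let
\[
C(\theta)=\sum_{i\in W:\,q_i\ge\theta}D_i(q_i).
\]
We claim that $|L|\le\tau C(\theta)$. For each $i\in L$ choose an item $j(i)\in X_i\cap S_i$, and let $T$ be the set of chosen items. Then $|T|=|L|$, and
\[
\ell_{j(i)}\ge q_i\ge b_i\ge\max\{\theta,p_i\}.
\]
So each item of $T$ has level at least $\theta$, and is sold in a bundle that costs at most that level.

Suppose that $z$ different levels occur in $T$. For each such level $p$, let
\[
Q_p=\{i\in\Gamma(T_p):q_i=b_i=p\}.
\]
A buyer in $Q_p$ can afford a sold bundle that contains an item she likes. She is therefore served, and $Q_p\subseteq L$. The buyers of $Q_p$ have equal budgets and hold different items, so $|Q_p|\le\tau$.

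A buyer $i\notin W$ of level $p$ has $D_i(p)=1$ if $b_i=p$, and $D_i(p)=0$ otherwise. Lemma~\ref{lem:levels}(c) thus gives
\[
|T_p|+1\le|Q_p|+\sum_{i\in W:\,q_i=p}D_i(p).
\]
Let $Q\subseteq L$ be the union of the disjoint sets $Q_p$. Summing over the $z$ levels yields $|L|+z\le|Q|+C(\theta)$, that is, $|L\setminus Q|+z\le C(\theta)$. Hence
\[
|L|=|L\setminus Q|+|Q|\le|L\setminus Q|+\tau z\le\tau C(\theta),
\]
as claimed. The total budget of the served buyers outside $W$ is
\[
\int_0^\infty|L(\theta)|\,d\theta\le\tau\int_0^\infty C(\theta)\,d\theta=\tau\sum_{i\in W}q_iD_i(q_i),
\]
and they pay no more than this.\qed
\end{proof}

\begin{lemma}\label{lem:item}
An item-price envy-free outcome serves no buyer outside $W$.
\end{lemma}
\begin{proof}
Let $\rho$ be the prices. Call buyer $i$ \emph{short} if she holds fewer than $D_i(q_i)$ liked items of price at most $q_i$. A short buyer holds every liked item of price at most $q_i$. To see this, suppose that she misses such an item $j$. She holds no liked item dearer than $j$, since she could exchange it for $j$, and she pays nothing for items that she does not like. So she pays at most $(D_i(q_i)-1)q_i$ and can afford to add $j$. By Lemma~\ref{lem:lex} this contradicts envy-freeness.

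Let $T$ be the set of items $j$ with $\rho_j\le\ell_j$ that are not held by a short buyer. Suppose that $T\ne\emptyset$, and let $p$ be the highest level in $T$. Consider a buyer $i\in\Gamma(T_p)$ with $q_i=p$. She is not short, since otherwise she would hold an item of $T_p$. So she holds at least $D_i(p)$ liked items of price at most $p$. These items have level at least $p$, so they lie in $T$, and hence in $T_p$. Summing over $i$ contradicts Lemma~\ref{lem:levels}(c). Thus $T=\emptyset$.

A served buyer $i\notin W$ would hold a liked item $j$ with $\rho_j\le b_i\le q_i\le\ell_j$. As $D_i(q_i)\le1$, she would not be short, and $j$ would lie in $T$.\qed
\end{proof}

\begin{theorem}\label{thm:alg}
Suppose that $b_i<v_i$ for all $i$ and that the tie number is at most $t$. Algorithm~\ref{alg:main} computes in polynomial time an item-price envy-free outcome whose revenue $\Rev$ satisfies
\[
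\OPT\le\bigl(\tfrac32\min\{t,m\}+1+\ln2\bigr)\Rev\qquad\text{and}\qquad\OPTI\le(1+\ln2)\Rev .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ef} gives the running time and envy-freeness. The first inequality follows from Lemma~\ref{lem:bundle} and Lemma~\ref{lem:markup} with $\sigma=\min\{t,m\}$. The second follows from Lemma~\ref{lem:item} and Lemma~\ref{lem:markup} with $\sigma=0$.\qed
\end{proof}

\section{Hardness for unbounded ties}\label{sec:poly}

In Example~\ref{ex:basic}, the group can have its token only if the guard gets $h$. When two guards share the item $h$, their tokens cannot both go to tied buyers. This encodes an edge of a graph.

\begin{theorem}\label{thm:poly}
For every fixed $0<\epsilon<1$, it is NP-hard to approximate $\OPT$ within $(n+m)^{1-\epsilon}$, even if $b_i\in\{1,2\}$ and $v_i=3$ for all $i$.
\end{theorem}
\begin{proof}
We reduce from the question whether a graph $H=(V,E)$ with $E\neq\emptyset$ has an independent set of size $k\le|V|$. Let $z=|V|+|E|$ and $M=z^{\lceil2/\epsilon\rceil}$. We may assume that $z>52$.

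Every vertex is an item. There are $M$ \emph{main} buyers of budget $1$. They all like the vertices and the same $M-k$ further items. For each edge $e$ there is an item $h_e$. For each endpoint $u$ of $e$ there is an item $d_{e,u}$, and a guard $(e,u)$ of budget $2$ who likes $u$, $h_e$ and $d_{e,u}$. All items $h_e$ and $d_{e,u}$ have reserve $1$. In total, $n+m\le2M+|V|+11|E|\le13M$.

Suppose that $U$ is an independent set of size $k$. Sell $U$ and the $M-k$ further items to the main buyers, one each, at price $1$. Guard $(e,u)$ pays $2$. She receives $\{h_e,d_{e,u}\}$ if $u\in U$, and $\{d_{e,u}\}$ otherwise. These bundles are disjoint because $U$ is independent. A guard likes at most one item of any other bundle. If she holds only one item, her vertex is unsold, so every bundle with an item that she likes costs $2$. Hence no guard is envious. Neither are the main buyers or the reserve buyers. Thus $\OPT\ge M$.

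Conversely, suppose that a pairwise envy-free outcome serves a main buyer. Then it serves all of them, so they hold a set $U$ of at least $k$ vertices, in bundles of price at most $1$. Let $u\in U$ be an endpoint of $e$. By Lemma~\ref{lem:lex}, guard $(e,u)$ holds two liked items, or holds one and pays at most $1$. The reserves exclude the second case, so she holds $h_e$. Therefore $U$ is independent. If $H$ has no independent set of size $k$, then only guards pay, and $\OPT\le4|E|\le4z$.

Since $M^\epsilon\ge z^2>52z$, the gap $M/(4z)$ exceeds $13M^{1-\epsilon}\ge(n+m)^{1-\epsilon}$.\qed
\end{proof}

\section{Hardness for bounded ties}\label{sec:linear}

We now fix $t$ and show that the ratio of Algorithm~\ref{alg:main} is optimal up to a constant factor. Let $\alpha(H)$ be the independence number of a graph $H$. We start from the following consequence of the 2-to-2 Games Theorem.

\begin{theorem}[\cite{BKS19,DKKMS18a,DKKMS18b,KMS17,KMS23}]\label{thm:kms}
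For every sufficiently small constant $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs $H$ with $\alpha(H)\ge(1-1/\sqrt2-\delta)N$ from those with $\alpha(H)\le\delta N$.
\end{theorem}

If we gave each vertex its own group and kept the guards of Section~\ref{sec:poly}, the guards would pay an amount proportional to $|E|$ and hide the gap. So we let one guard like many tokens. This creates a new problem, because she can now be compensated with a token that no group uses. In the construction below, a token spent in this way makes the guards of all higher tiers who like it demand compensation too. We index the tokens by \emph{pairs} of vertices. Then $x$ tokens involve at least $\sqrt x$ vertices, and the demands spread fast enough for a constant number of guards per token to suffice.

\subsection{Detailed description}

Let $t\ge2$, and let $H=(V,E)$ be a graph with $N$ vertices and $\alpha=\alpha(H)\ge1$. The market has four kinds of buyers.

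\begin{itemize}
\item \emph{Groups.} The set of tokens is $K=V\times V$. Token $(u,w)$ \emph{covers} the vertices $u$ and $w$. Each token has its own group of size $t$.

\item \emph{Guards.} There are $3N$ \emph{tiers}. For each tier $s\in\{1,\dots,3N\}$ and vertex $u$ there are two \emph{base items} $d^+_{u,s},d^-_{u,s}$, a \emph{shared item} $h_{u,s}$, and two guards $g^+_{u,s},g^-_{u,s}$. Both guards like $h_{u,s}$ and all base items of tiers below $s$. In addition:
\begin{itemize}
\item $g^+_{u,s}$ likes her own base item $d^+_{u,s}$ and all tokens that cover $u$;
\item $g^-_{u,s}$ likes her own base item $d^-_{u,s}$ and all tokens that cover a neighbour of $u$.
\end{itemize}
Let $B$ be the set of all $6N^2$ base items.

\item \emph{Reserves.} Every base item and every shared item has a reserve.

\item \emph{Watchers.} For each $F\in\{K,B\}$ there are $|F|$ watchers. Each likes all items of $F$, and one private item that nobody else likes.
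\end{itemize}

All valuations are $2$. The budgets are equally spaced points of $[1,1.01]$, and are distinct except within a group or a reserve. They increase in the following order: groups, reserves, guards of tier $1$, guards of tier $2$, \dots, guards of tier $3N$, watchers. The tie number is $t$, and the market has polynomial size. There are $6N^2$ guards and $7N^2$ watchers.

\subsection{Main result}

\begin{lemma}\label{lem:yes}
$\OPT\ge t\alpha^2$.
\end{lemma}
\begin{proof}
Let $U$ be an independent set of size $\alpha$. Serve the groups whose tokens lie in $U\times U$, selling one item to each member for her whole budget. The other groups' items remain unsold.

Call a guard \emph{alerted} if she likes a token of $U\times U$. Guard $g^+_{u,s}$ is alerted exactly when $u\in U$, and $g^-_{u,s}$ is alerted exactly when $u$ has a neighbour in $U$. So at most one of the two is alerted. Every guard receives her own base item, and an alerted guard also receives her shared item. All guards pay the smallest guard budget $\pi$. Every watcher receives her private item for free.

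We check that nobody is envious. Members of a group are treated alike, and none of their items is sold outside the group. The reserve buyers cannot afford $\pi$. A watcher has one liked item for free, and no bundle contains two tokens or two base items. An alerted guard has two liked items; no bundle is larger, and all bundles of size two cost $\pi$.

Finally, consider a guard who is not alerted. She has one liked item at price $\pi$. Any other bundle with an item that she likes belongs to a guard and costs $\pi$. If she liked two of its items, one would be her shared item. The other would then be the base item of her partner in the same tier, which she does not like.

The groups alone pay at least $t\alpha^2$.\qed
\end{proof}

For the converse, fix any pairwise envy-free outcome. Call a bundle \emph{cheap} if its price is at most the largest group budget. By Lemma~\ref{lem:gadgets}(a), a cheap bundle contains no base item and no shared item.

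\begin{lemma}\label{lem:watch}
No guard holds two tokens or two base items.
\end{lemma}
\begin{proof}
Suppose that a guard holds two items of $F\in\{K,B\}$. All $|F|$ watchers of $F$ can afford her bundle. Each of them must hold at least two liked items, and hence an item of $F$. This requires $|F|+2$ items of $F$.\qed
\end{proof}

For $0\le s\le3N$, let $K_s$ be the set of tokens that are held either
\begin{itemize}
\item by a member of a group, or
\item by a guard of tier at most $s$ whose bundle is cheap or contains a base item of tier at most $s$.
\end{itemize}
Then $K_0\subseteq K_1\subseteq\dots\subseteq K_{3N}\subseteq K$.

\begin{lemma}\label{lem:grow}
For $1\le s\le3N$ we have $|K_s|\ge|K_{s-1}|+\sqrt{|K_{s-1}|}-\alpha$.
\end{lemma}
\begin{proof}
Let $A$ be the set of vertices covered by tokens of $K_{s-1}$. Since $K_{s-1}\subseteq A\times A$, we have $|A|\ge\sqrt{|K_{s-1}|}$. The vertices of $A$ without a neighbour in $A$ form an independent set. So at least $|A|-\alpha$ vertices of $A$ have a neighbour in $A$.

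Fix such a vertex $u$. Each of $g^+_{u,s}$ and $g^-_{u,s}$ likes a token of $K_{s-1}$. At least one of them, say $g$, does not hold $h_{u,s}$. Let $X$ be the bundle that contains a token of $K_{s-1}$ liked by $g$. The owner of $X$ has a smaller budget than $g$, so $g$ can afford $X$. Moreover, $X$ is cheap or contains a base item of a tier below $s$. In the latter case $g$ likes at least two of its items. By Lemma~\ref{lem:lex}, one of the following holds.
\begin{enumerate}
\item Guard $g$ holds at least two liked items. As she does not hold $h_{u,s}$, Lemma~\ref{lem:watch} shows that these are a token and a base item. The base item has tier at most $s$, because she likes it.
\item Guard $g$ holds exactly one liked item, and her bundle is cheap. Then this item is a token.
\end{enumerate}
In both cases $g$ holds a token of $K_s$. This token is not in $K_{s-1}$, since $g$ has tier $s$. Different vertices $u$ give different guards, and hence different tokens.\qed
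\end{proof}

\begin{lemma}\label{lem:no}
$\OPT\le1.01\,(16t\alpha^2+13N^2)$.
\end{lemma}
\begin{proof}
Put $a_s=\sqrt{|K_s|}$, and suppose that $a_0\ge4\alpha$. Then $a_s\ge4\alpha\ge4$ for all $s$, and Lemma~\ref{lem:grow} gives
\[
a_s^2\ge a_{s-1}^2+\tfrac34a_{s-1}\ge\bigl(a_{s-1}+\tfrac13\bigr)^2 .
\]
Hence $a_{3N}\ge a_0+N>N$, which is impossible because $|K|=N^2$. So $|K_0|<16\alpha^2$. By Lemma~\ref{lem:gadgets}(b), at most $|K_0|$ groups have a served member. The reserve buyers pay nothing, there are $13N^2$ guards and watchers, and no budget exceeds $1.01$.\qed
\end{proof}

\begin{theorem}\label{thm:linear}
For every fixed integer $t\ge160$, it is NP-hard to approximate $\OPT$ within $t/160$ in markets of tie number $t$, even if $b_i\in[1,1.01]$ and $v_i=2$ for all $i$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:kms} with $\delta$ so small that $1-1/\sqrt2-\delta\ge0.29$ and $16t\delta^2\le0.1$. In the first case, Lemma~\ref{lem:yes} gives $\OPT\ge0.0841\,tN^2$, so a $(t/160)$-approximation earns more than $13.4N^2$. In the second case, Lemma~\ref{lem:no} gives $\OPT\le1.01\cdot13.1N^2<13.3N^2$. The revenue of the returned outcome distinguishes the two cases.\qed
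\end{proof}

\appendix

\section{Limits of item pricing}\label{app:gap}

\begin{theorem}\label{thm:gap}
Let $t\ge2$. Over all markets with $b_i<v_i$ for every $i$, tie number at most $t$ and $\OPT>0$, the supremum of $\OPT/\OPTI$ is $\gamma_t=\frac32t+1+\ln2$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:alg}. For the lower bound, fix an even $N\ge2$ and an $\epsilon>0$ with $1+\epsilon<2N/(2N-1)$ and $2N/(N+1)<2-2\epsilon$. There are guards $1,\dots,2N-1$, divided into the ordered blocks
\[
\{1,2\},\ \{3,4\},\ \dots,\ \{N-1,N\},\ \{N+1\},\ \{N+2\},\ \dots,\ \{2N-1\}.
\]
A block with two guards has four tokens, and a block with one guard has one token. Each of these $3N-1$ tokens has its own group of size $t$. The budgets of different groups are distinct, lie in $(1-\epsilon,1)$, and increase from block to block. Let $\beta_r$ be the largest group budget in the block of guard $r$. Her own budget is
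\[
b_r=\begin{cases}2\beta_r&\text{if }r\le N,\\2N/r&\text{if }r>N.\end{cases}
\]
In both cases $1+\epsilon<b_r\le2\beta_r$ and $rb_r\le2N$. There is also a pool of $4N^2$ items with distinct reserves in $(1,1+\epsilon)$. A guard likes the whole pool, the tokens of her block, and the tokens of all later blocks. All valuations are $3$. The tie number is $t$.

\emph{Bundle prices.} Serve all groups, selling one item to each member for her whole budget. A guard whose budget is the $k$th smallest among the distinct guard budgets receives $k+1$ pool items and pays her whole budget. The pool is large enough for this. Every other bundle that a guard can afford has fewer items than hers, or has the same size and price. The reserve buyers cannot afford the guards' bundles, and members of a group are treated alike. So the outcome is pairwise envy-free, and
\begin{equation}\label{eq:gap}
\OPT\ge(1-\epsilon)\bigl(t(3N-1)+2N\bigr)+\sum_{r=N+1}^{2N-1}\frac{2N}{r}.
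\end{equation}

\emph{Item prices.} Consider an item-price envy-free outcome. A pool item costs more than its reserve, since one of its two reserve buyers is unserved. If a token costs at most the budget of its group, then all members of that group are served, so one of them holds the token. Now fix a guard $r$, and consider the items that she likes and that cost at most $\beta_r$. By these two observations, guards can hold at most three such items if $r\le N$, and none if $r>N$.

We claim that there is no such item at all. Otherwise, let $\rho\le\beta_r$ be the lowest price of an item liked by $r$. Each guard in her block then holds a liked item of price $\rho$. For $r>N$ this is already a contradiction. For $r\le N$ it shows that two liked items have price $\rho$. Since $2\rho\le b_r$, both guards of the block hold at least two liked items. Each of them misses a liked item of price $\rho$, held by the other, so all her liked items cost $\rho$. This makes four items, again a contradiction.

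Thus every token costs more than the budget of its group, and by Lemma~\ref{lem:gadgets}(b) no group is served. Since $b_r\le2\beta_r$, every guard holds at most one liked item. If any guard is served, let $r$ be the last one. All earlier guards like her item, so none of them pays more than she does. Hence $\OPTI\le\max_r rb_r\le2N$.

Divide \eqref{eq:gap} by $2N$, and let $\epsilon\to0$ and then $N\to\infty$. The quotient tends to $\frac32t+1+\ln2$.\qed
\end{proof}

\section{The earlier auction on Example~\ref{ex:basic}}\label{app:clz}

We run Algorithm~4 of~\cite{CLZ16} on Example~\ref{ex:basic}, using the notation of that paper. At prices up to $1$ a maximum matching covers all $t+2$ items, and just above $1$ it covers three. So the first critical price is $p=1$, and $Q^p$ is the group. In $\bar G^p$ the unmatched items are the group's $t-1$ private items. No buyer of $A^p$ likes them, so $N(\bar J^p)=\emptyset$.

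The group can be matched, so the algorithm sells one item to each member at price $1$, including the token $u$. The next critical price is $5/4$. The guard ends with at most one item, and pays at least $5/4$ if she gets one. She envies the holder of $u$.

Discarding the group would not restore the guarantee, since it earns at most $3/2$ against an optimum of $t+3/2$. Every pairwise envy-free outcome that serves the group sells $h$ and $d$ together, at a price per item below their reserves.

\section{Markets with unrestricted valuations}\label{app:mixed}

\begin{proposition}
Without the assumption $b_i<v_i$, it is NP-hard to decide whether $\OPT>0$, even for tie number $2$.
\end{proposition}
\begin{proof}
Let $H=(V,E)$ be a graph and let $k\ge3$. The items are the vertices. They carry distinct reserves in $(k-1,k)$, formed by buyers of valuation $k$, to whom Lemma~\ref{lem:gadgets}(a) applies. For each edge $e$, two buyers like its endpoints and have valuation $k-1$ and budget $b_e\in(k,k+1)$. Different edges have different budgets. One last buyer likes all of $V$, and has valuation $1$ and budget $k$.

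Selling an independent set of size $k$ to the last buyer at price $k$ is pairwise envy-free: reserve buyers cannot afford it, and edge buyers value it at no more than $k-1$.

Conversely, in any pairwise envy-free outcome every nonempty bundle costs more than $k-1$. No bundle of price at most $b_e$ contains both endpoints of $e$. Otherwise one buyer of $e$ would be unserved, and the bundle would give her utility at least $2(k-1)-b_e>0$. So an edge buyer holds at most one liked item, pays at most $k-1$, and therefore has an empty bundle. If the revenue is positive, the last buyer pays a price in $(k-1,k]$. Her bundle then has at least $k$ vertices and contains no edge.\qed
\end{proof}

\end{document}
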